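# Exact Relative Error Criteria for Approximate Proximal Methods in Scalar and Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which relative errors the proximal point method tolerates on convex problems when no correction step is used. Let the stepsizes $c_n$ have partial sums $T_n\to\infty$, let the tolerances satisfy $\sup_n\sigma_n<1$, and let $\bar\sigma_n$ be the stepsize-weighted average of $\sigma_0,\dots,\sigma_n$. The method converges weakly for every solvable convex minimization problem in every Hilbert space if and only if $\sum_n(c_n/T_n)\sigma_n\bar\sigma_n<\infty$. The same condition characterizes boundedness of the iterates and the rate $O(1/T_n)$. For constant stepsizes it admits $\sigma_n=1/\log(n+3)$, and even some tolerances that do not tend to zero. Under the usual lower-bound assumption, we also find the exact criterion for the vector proximal method. It is the same for all closed, convex, pointed cones with interior in every finite dimension at least two. Square summability of the tolerances is the exact criterion for objectives with values in infinite-dimensional spaces of continuous functions, provided the stepsizes are bounded away from zero. Related results cover the gradient method and the hybrid extragradient–proximal method.

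**Keywords** Proximal points · Relative errors · Vector optimization · Necessary and sufficient conditions · Weak convergence

## 1 Introduction and Overview

We begin with the error criteria in use for proximal methods. Let $\mathcal T$ be a maximal monotone operator on a Hilbert space $X$. The *inexact proximal point method* with stepsizes $c_n>0$ and relative tolerances $\sigma_n\ge0$ accepts any $x_{n+1}$ such that
$$x_n+\theta_n\in x_{n+1}+c_n\mathcal T(x_{n+1}),\qquad \|\theta_n\|\le\sigma_n\|x_{n+1}-x_n\|.\tag{1}$$
Rockafellar [1] introduced this test with the requirement $\sum_n\sigma_n<\infty$. He [2] and Han and He [3] weakened that requirement to
$$\sum_{n=0}^\infty\sigma_n^2<\infty.\tag{H}$$
Solodov and Svaiter [4] allowed a constant tolerance by adding a projection step. Without such a step, a constant tolerance can destroy convergence even when $\mathcal T$ is the subdifferential of a convex function, as Gárciga Otero, Iusem and Svaiter [5] showed.

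Bonnel, Iusem and Svaiter [6] extended the proximal method to vector optimization, and Ceng and Yao [7] added errors subject to (H). Our starting point is the paper of Ceng, Mordukhovich and Yao [8]. It reviews the above criteria and imposes (H) in a *hybrid* method, where each vector proximal step follows an extragradient step for an auxiliary variational inequality.

Other work accommodates larger errors by assuming the Kurdyka–Łojasiewicz property in finite dimensions [9], by changing the algorithm [10], or by regularizing and accepting approximate solutions [11]. The choice between vanishing tolerances and a projection step persists in the recent paper [12]. To our knowledge, (H) is the weakest condition on the tolerances known to make (1) converge for all solvable convex problems in Hilbert spaces.

We obtain *necessary and sufficient* conditions. Throughout the paper we assume
$$T_n:=c_0+\dots+c_n\to\infty,\qquad \epsilon:=1-\sup_n\sigma_n>0,$$
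and we put $\bar\sigma_n:=T_n^{-1}\sum_{k\le n}c_k\sigma_k$. Neither sequence is assumed monotone unless we say so.

Our first result (Theorem 3.1) is that (1), with $\mathcal T=\partial f$, converges weakly for all solvable convex problems in Hilbert spaces exactly when
$$\sum_{n=0}^\infty\frac{c_n}{T_n}\,\sigma_n\bar\sigma_n<\infty.\tag{S}$$
For constant stepsizes, the borderline decay is thus $(\log n)^{-1/2}$, whereas that of (H) is $n^{-1/2}$.

Our second result (Theorem 4.1) concerns the vector proximal method with a fixed regularization direction, under the assumption that the values of the iterates have a lower bound in the range of the objective. If the objective space has finite dimension at least two, the exact criterion is
$$\sum_{n=0}^\infty\frac{\sigma_n^2\,b_n}{1+b_0+\dots+b_n}<\infty\quad\text{for every sequence with }0\le b_n\le c_n.\tag{V}$$
It depends neither on the ordering cone nor on the number of objectives. For infinite-dimensional spaces of continuous functions with the pointwise order, and $\inf_nc_n>0$, the exact criterion is (H). One has (H) $\Rightarrow$ (V) $\Rightarrow$ (S), and both implications are strict for constant stepsizes.

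We also show that (S) is exact for the gradient method with relative errors and a constant stepsize at most $1/L$ (Theorem 5.1). For the hybrid method of [8] with constant parameters and nonincreasing tolerances, (H) cannot be weakened (Theorem 5.2). All our counterexamples are infinite-dimensional; we make no claim of necessity for a fixed finite-dimensional $X$.

The key to (S) is estimate (12) below. The subgradient norms of the inexact method need not decrease, but the *accumulated error* behaves as if they did. Its proof uses a decomposition in the spirit of Riesz's rising sun lemma. The key to (V) is a reduction of an arbitrary sequence of scalarizations in $\mathcal R^m$ to $m$ scalar stepsize sequences. For this we adapt online Lewis weights from numerical linear algebra [13].

Several other ingredients have precedents. Proposition 2.1 is an inexact vector version of Güler's estimate [14]. Proposition 2.3 is a discrete instance of Sawyer's duality for monotone functions [15]. Diagonal quadratics are used in [16] to produce slow gradient flows.

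Section 2 contains the formulation and the auxiliary estimates. Sections 3 and 4 treat the scalar and vector methods, and Sect. 5 treats the gradient and hybrid methods.

## 2 Problem Formulation and Preliminaries

Let $X$ be a real Hilbert space and $Y\ne\{0\}$ a real Banach space. Let $C\subset Y$ be a closed, convex, pointed cone, and fix $e\in\operatorname{int}C$. We write $y\preceq y'$ if $y'-y\in C$, and $y\prec y'$ if $y'-y\in\operatorname{int}C$. The positive polar cone is $C^+\subset Y^*$. Its base
$$\Lambda:=\{\hbar\in C^+\mid\langle e,\hbar\rangle=1\}$$
is bounded because $e$ is an interior point.

Let $\Omega\subset X$ be nonempty and convex, and let $F:\Omega\to Y$ be $C$-*convex* and *positively lower semicontinuous*. This means that for every $\hbar\in\Lambda$ the function $\langle F(\cdot),\hbar\rangle$, extended by $+\infty$ outside $\Omega$, is convex and lower semicontinuous. A point $\bar x\in\Omega$ is *weakly efficient* if no $x\in\Omega$ satisfies $F(x)\prec F(\bar x)$. Sets of weakly efficient points are denoted by $C\text{-ArgMin}_w$.

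We study the absolute approximate proximal method of [7, 8] with the fixed direction $e$, without relaxation or extragradient steps.

**Algorithm 1**

*Initialization:* Choose $x_0\in\Omega$.

*Iterative Step:* Put $\Omega_n:=\{x\in\Omega\mid F(x)\preceq F(x_n)\}$. Take any $x_{n+1}$ and $\theta_n$ such that $\|\theta_n\|\le\sigma_n\|x_{n+1}-x_n\|$ and
$$x_{n+1}\in C\text{-ArgMin}_w\Big\{F(x)+\frac1{2c_n}\|x-x_n-\theta_n\|^2e\ \Big|\ x\in\Omega_n\Big\}.\tag{2}$$

We call the resulting sequence a *run*, and an *exact run* if all $\theta_n=0$. The stopping rule of [8], which repeats a weakly efficient iterate forever, also produces a run. It is never triggered in our counterexamples.

The sets $\Omega_n$ are closed, convex and nested. Our lower-bound assumption is
$$\Omega_\infty:=\bigcap_{n\ge0}\Omega_n\ne\emptyset.$$
It follows from the completeness assumption of [6], and it is necessary for weak convergence of the run.

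By the standard scalarization theorem [8, Proposition 2.1], a point is weakly efficient for a $C$-convex map on a convex set if and only if it minimizes the scalarization by some $\hbar\in\Lambda$. Hence (2) means that, for some $w_n\in c_n\Lambda$,
$$x_{n+1}=\operatorname{argmin}\big\{\langle F(x),w_n\rangle+\tfrac12\|x-x_n-\theta_n\|^2\mid x\in\Omega_n\big\}.\tag{3}$$
In particular, runs exist. We use the notation
$$s_n:=\|x_{n+1}-x_n\|,\qquad p_n:=x_n+\theta_n-x_{n+1},\qquad \delta_n:=F(x_n)-F(x_{n+1})\in C.$$
The optimality condition for (3) is
$$\langle F(x)-F(x_{n+1}),w_n\rangle\ge\langle p_n,x-x_{n+1}\rangle\quad\text{for all }x\in\Omega_n.\tag{4}$$
Taking $x=x_n$ and using the error bound, we get
$$\langle\delta_n,w_n\rangle\ge\langle p_n,x_n-x_{n+1}\rangle\ge\epsilon s_n^2,\qquad \epsilon s_n\le\|p_n\|\le2s_n.\tag{5}$$

Let $W_n:=w_0+\dots+w_n$ and $W_{-1}:=0$. Let $\rho_n\in(0,1]$ be the least number such that
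$$\langle y,w_n\rangle\le\rho_n\langle y,W_n\rangle\quad\text{for all }y\in C.$$
Finally, put
$$\Theta_N:=\sum_{n\le N}\|\theta_n\|,\qquad E_N:=\sum_{n\le N}\frac{s_n^2}{\rho_n}.$$

**Proposition 2.1** (Energy Estimate) *Let $u\in\Omega_\infty$ and $r_n:=\|x_n-u\|$. Then*
$$r_{n+1}\le r_n+\|\theta_n\|,\tag{6}$$
$$\frac\epsilon2E_N+\langle F(x_{N+1})-F(u),W_N\rangle\le(r_0+\Theta_N)^2.\tag{7}$$

*Proof* By (4) with $x=u$,
$$0\le\langle F(x_{n+1})-F(u),w_n\rangle\le\langle p_n,x_{n+1}-u\rangle\le\tfrac12(r_n^2-r_{n+1}^2-s_n^2)+\|\theta_n\|r_{n+1}.$$
The inequality $\langle p_n,x_{n+1}-u\rangle\ge0$ reads $r_{n+1}^2\le\langle x_n+\theta_n-u,x_{n+1}-u\rangle$, which gives (6).

Now write $F(x_{n+1})=F(x_{N+1})+\sum_{k=n+1}^N\delta_k$ and sum over $n\le N$. With (6), this yields
$$\sum_{k\le N}\big(\tfrac12s_k^2+\langle\delta_k,W_{k-1}\rangle\big)+\langle F(x_{N+1})-F(u),W_N\rangle\le\tfrac12r_0^2+\Theta_N(r_0+\Theta_N).$$
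By the definition of $\rho_k$ and (5),
$$\langle\delta_k,W_{k-1}\rangle\ge(\rho_k^{-1}-1)\langle\delta_k,w_k\rangle\ge(\rho_k^{-1}-1)\epsilon s_k^2.$$
So the $k$th summand is at least $\epsilon s_k^2/(2\rho_k)$, and (7) follows. □

**Proposition 2.2** (Convergence Principle) *Suppose that $\Omega_\infty\ne\emptyset$ and*
$$\sup_N\big(\Theta_N-\eta E_N^{1/2}\big)<\infty\quad\text{for every }\eta>0.\tag{8}$$
*Then $\sum_n\|\theta_n\|<\infty$, and the run converges weakly to a weakly efficient point. Condition* (8) *holds whenever $\sum_n\sigma_n^2\rho_n<\infty$.*

*Proof* For $\eta=\frac12\sqrt{\epsilon/2}$, relations (7) and (8) give $\Theta_N\le K+\frac12(r_0+\Theta_N)$ with a constant $K$. Hence $\Theta_N$ is bounded.

By (6), the sequence $\|x_n-u\|$ converges for each $u\in\Omega_\infty$. Every weak cluster point of the run lies in each $\Omega_n$. Opial's lemma [17, Chap. 2] therefore gives $x_n\rightharpoonup\bar x\in\Omega_\infty$.

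Suppose that $F(u)\prec F(\bar x)$ for some $u\in\Omega$. Then $u\in\Omega_\infty$, and there is $t>0$ with $te\preceq F(x_{N+1})-F(u)$ for all $N$. Now (7) bounds $tT_N$, a contradiction.

The last assertion follows from the Cauchy–Schwarz inequality, which gives, for $N>M$,
$$\Theta_N\le\Theta_M+\Big(\sum_{n>M}\sigma_n^2\rho_n\Big)^{1/2}E_N^{1/2}.\qquad\square$$

We next rewrite (S). For a nonnegative sequence $b$ with partial sums $B_n$, define
$$S(b):=\sum_{n:\,B_n>0}\frac{b_n\sigma_n}{B_n^2}\sum_{k\le n}b_k\sigma_k.$$
Thus (S) says that $S(c)<\infty$. The $n$th term is at most $b_n/B_n$, so $S(b)=\infty$ forces $B_n\to\infty$. When $B_n\to\infty$, put
$$D_j:=\{n\mid2^j\le B_n<2^{j+1}\},\qquad\beta_j:=2^{-j}\sum_{n\in D_j}b_n\sigma_n\qquad(j\in\mathbb Z).$$
These sets are finite, and they are empty for all sufficiently negative $j$.

**Proposition 2.3** (Dyadic Form of the Criterion) *If $B_n\to\infty$, then*
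$$\frac18\sum_j\beta_j^2\le S(b)\le2\sum_j\beta_j^2.\tag{9}$$
*If in addition $S(b)<\infty$, then for every nonincreasing sequence $h_k\ge0$ and every $\eta>0$,*
$$\sup_N\Big[\sum_{k\le N}b_k\sigma_kh_k-\eta\Big(\sum_{k\le N}b_kB_kh_k^2\Big)^{1/2}\Big]<\infty.\tag{10}$$

*Proof* The contribution of $D_j$ to $S(b)$ is at least $4^{-j-1}\cdot\frac12(2^j\beta_j)^2$ and at most $\sum_{i\le j}2^{i-j}\beta_i\beta_j$. Summing over $j$, and using the Cauchy–Schwarz inequality for each fixed value of $j-i$, gives (9).

Fix $N$. In the rest of the proof, $j$ ranges over the nonempty blocks with $n_j:=\min D_j\le N$. Write $h_k^2=\sum_{l=k}^Nd_l$ for $k\le N$, where $d_l\ge0$. The relation $n_j\le l$ implies $2^j\le B_l$, and $B_l^2\le2\sum_{k\le l}b_kB_k$. Therefore
$$\sum_j4^jh_{n_j}^2=\sum_{l\le N}d_l\sum_{j:\,n_j\le l}4^j\le\frac43\sum_{l\le N}d_lB_l^2\le\frac83\sum_{k\le N}b_kB_kh_k^2.$$
Moreover,
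$$\sum_{k\le N}b_k\sigma_kh_k\le\sum_j\beta_j2^jh_{n_j}.$$
For fixed $J$, the terms with $j\le J$ have a sum bounded independently of $N$. Apply the Cauchy–Schwarz inequality to the other terms. Since $\sum_{j>J}\beta_j^2\to0$ as $J\to\infty$, we obtain (10). □

The last two propositions produce the counterexamples.

**Proposition 2.4** (Drift along a Flat Direction) *Let $\{\xi_n\}$ be a bounded exact run for $F$ with $\sum_n\sigma_n\|\xi_{n+1}-\xi_n\|=\infty$. Then the map $(\xi,\tau)\mapsto F(\xi)$ on $\Omega\times\mathcal R$ has a bounded run $(\xi_n,\tau_n)$ that does not converge weakly.*

*Proof* Choose $\tau_n\in[0,1]$ that takes each of the values $0$ and $1$ infinitely often and satisfies $|\tau_{n+1}-\tau_n|\le\sigma_n\|\xi_{n+1}-\xi_n\|$. Put $\theta_n:=(0,\tau_{n+1}-\tau_n)$. The error bound holds. With the same weights $w_n$, problem (3) separates in the two variables and has the solution $(\xi_{n+1},\tau_{n+1})$. □

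Write $x(j)$ for the coordinates of $x\in\ell^2$, and consider
$$q(x):=\frac12\sum_{j\ge0}2^{-j}x(j)^2.$$
We shall use Landau's theorem: if a nonnegative sequence $(\beta_j)$ is not in $\ell^2$, then $\sum_ja_j\beta_j=\infty$ for some positive $a\in\ell^2$.

**Proposition 2.5** (Long Steps for a Quadratic) *Let $b_n\ge0$ and $S(b)=\infty$. Choose a positive $a\in\ell^2$ with $\sum_{j\ge0}a_j\beta_j=\infty$. Put $t_n:=2^{-j-3}a_jb_n$ for $n\in D_j$, $j\ge0$, and $t_n:=0$ otherwise. Let*
$$x_0=a,\qquad x_{n+1}=\operatorname{prox}_{b_nq}(x_n+\theta_n),$$
*where $\theta_n$ has nonnegative coordinates and $\theta_n(j)=0$ when $n\in D_j$. Then $\|x_{n+1}-x_n\|\ge t_n$, $\sum_n\sigma_nt_n=\infty$, and*
$$x_{n+1}(j)\ge\frac18\Big(a_j+\sum_{k\le n}\theta_k(j)\Big)\quad\text{for }n\in D_j,\ j\ge0.\tag{11}$$

*Proof* The vector $a$ exists by (9). We have
$$x_{n+1}(j)=\frac{x_n(j)+\theta_n(j)}{1+2^{-j}b_n}.$$
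For $n\in D_j$, the product $\prod_{k\le n}(1+2^{-j}b_k)$ is at most $\exp(2)<8$, which gives (11). For such $n$ we also get $x_n(j)-x_{n+1}(j)=2^{-j}b_nx_{n+1}(j)\ge t_n$. Finally, $\sum_{n\in D_j}\sigma_nt_n=a_j\beta_j/8$. □

## 3 Exact Criterion for the Scalar Proximal Algorithm

In this section $Y=\mathcal R$, $C=[0,\infty)$, $e=1$, and $F=f$ is a proper, lower semicontinuous, convex function with domain $\Omega$. Thus $w_n=c_n$ and $\rho_n=c_n/T_n$. Every sequence satisfying (1) with $\mathcal T=\partial f$ and $x_0\in\Omega$ is a run. Indeed, (4) then holds for all $x$, and (5) shows that $x_{n+1}\in\Omega_n$.

**Theorem 3.1** (Exact Error Tolerance in Convex Minimization) *The following are equivalent. Each of* (b)–(e) *is required for every Hilbert space, every such $f$ having a minimizer, and every run.*

(a) *Condition* (S) *holds.*

(b) $\sum_n\|\theta_n\|<\infty$.

(c) *The run converges weakly to a minimizer.*

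(d) *The run is bounded.*

(e) $f(x_{n+1})-\min f=O(1/T_n)$.

*If* (S) *fails, then* (b)–(e) *all fail for a sequence satisfying* (1) *with $\mathcal T=\nabla q$. There is then also a bounded sequence satisfying* (1) *for the function $(\xi,\tau)\mapsto q(\xi)$ that does not converge weakly.*

We first illustrate the criterion by means of (9).

**Example 3.2** (Constant Stepsizes) For $c_n=1$, the number $\beta_j$ is the arithmetic mean of $\sigma_n$ over $2^j\le n+1<2^{j+1}$.

(i) The tolerances $\sigma_n=(\log(n+3))^{-p}$, $p>0$, satisfy (S) exactly when $p>1/2$. None of them satisfies (H).

(ii) Let $\sigma_n=1/2$ at any $\lfloor2^j/(j+1)\rfloor$ indices of each $D_j$, and $\sigma_n=0$ elsewhere. Then (S) holds, although $\sigma_n\not\to0$ and $\sum_n\sigma_n^2/(n+1)=\infty$. In particular, (V) fails.

**Example 3.3** (Geometric Stepsizes) For $c_n=2^n$ we have $D_j=\{j\}$ and $\beta_j=\sigma_j$ for $j\ge0$. Here (S) is equivalent to (H).

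*Proof of Theorem 3.1* Put $g_n:=\|p_n\|/c_n$. The proof has three steps.

**Step 1:** *Every run satisfies*
$$\sum_{k=n}^N\sigma_ks_k\le\frac4{\epsilon^2}\,g_n\sum_{k=n}^Nc_k\sigma_k\qquad(0\le n\le N).\tag{12}$$

Since $\|p_k-(x_k-x_{k+1})\|\le\sigma_ks_k$, we have
$$2\langle p_k,x_k-x_{k+1}\rangle\ge\|p_k\|^2+(1-\sigma_k^2)s_k^2\ge2(1-\sigma_k)\|p_k\|s_k.$$
Together with (5), this gives
$$\delta_k\ge(1-\sigma_k)g_ks_k.\tag{13}$$

Fix $\lambda>g_n$, and consider the index sets
$$I:=\{k\in[n,N]\mid g_k>\lambda\},\qquad J:=\{k\in[n,N]\mid g_k>2\lambda/\epsilon\}\subset I.$$
Let $[i,l]$ be a maximal interval of consecutive integers in $I$. Since $n\notin I$, we have $i>n$ and $g_{i-1}\le\lambda$. Applying (4) at step $i-1$ with $x=x_{l+1}$, we obtain
$$\sum_{k=i}^l\delta_k=f(x_i)-f(x_{l+1})\le g_{i-1}\|x_{l+1}-x_i\|\le\lambda\sum_{k=i}^ls_k.$$
Summing over these intervals and using (13) gives
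$$\sum_{k\in I}s_k\big((1-\sigma_k)g_k-\lambda\big)\le0.$$
The bracket is at least $\lambda$ for $k\in J$, and at least $-\sigma_k\lambda$ for $k\in I\setminus J$. Hence
$$\sum_{k\in J}s_k\le\sum_{k\in I\setminus J}\sigma_ks_k.$$
For $k\in[n,N]\setminus J$, relation (5) gives $s_k\le c_kg_k/\epsilon\le2\lambda c_k/\epsilon^2$. Consequently,
$$\sum_{k=n}^N\sigma_ks_k\le2\sum_{k\in[n,N]\setminus J}\sigma_ks_k\le\frac{4\lambda}{\epsilon^2}\sum_{k=n}^Nc_k\sigma_k.$$
Letting $\lambda\downarrow g_n$ proves (12).

**Step 2:** *Sufficiency of* (S). Let $h_k:=\min_{i\le k}g_i$. Split $[0,N]$ into maximal intervals on which $h_k$ is constant. The first index $n$ of each interval satisfies $g_n=h_n$. Applying (12) on each interval, we get
$$\Theta_N\le\frac4{\epsilon^2}\sum_{k\le N}c_k\sigma_kh_k.$$
By (5),
$$\sum_{k\le N}c_kT_kh_k^2\le\sum_{k\le N}\frac{T_k}{c_k}\|p_k\|^2\le4E_N.$$
Thus (10) with $b=c$ implies (8). Any minimizer belongs to $\Omega_\infty$, so Proposition 2.2 yields (b), (c) and (d). Estimate (7) then yields (e).

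**Step 3:** *Necessity of* (S). Suppose that $S(c)=\infty$, and use Proposition 2.5 with $b=c$. Choose $0=j_0<j_1<\cdots$ such that, for $i\ge1$,
$$D_{j_i}\ne\emptyset\quad\text{and}\quad\sum_{j_{i-1}\le j<j_i}a_j\beta_j\ge64i.$$
For $n\in D_j$ with $j_{i-1}\le j<j_i$, let $\theta_n$ have coordinate $j_i$ equal to $\sigma_nt_n$ and all other coordinates zero. Put $\theta_n:=0$ for the finitely many remaining $n$.

By Proposition 2.5, $\|\theta_n\|\le\sigma_n\|x_{n+1}-x_n\|$, so the resulting sequence satisfies (1). For $n\in D_{j_i}$ with $i\ge1$, estimate (11) gives $x_{n+1}(j_i)\ge i$. Hence
$$\|x_{n+1}\|\ge i,\qquad T_nq(x_{n+1})\ge i^2/2.$$
Thus (c), (d) and (e) fail, and so does (b) by (6).

For the last assertion, take all $\theta_n=0$ in Proposition 2.5. This gives a bounded exact run, to which the construction of Proposition 2.4 applies. □

## 4 Extension to Vector Proximal Algorithms

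With several objectives, the scalarization in (3) may change at every step, and the proof of (12) no longer applies. The criterion changes as well.

Call the pair $(\{c_n\},\{\sigma_n\})$ *admissible* for $(Y,C,e)$ if, for every Hilbert space $X$ and every $F$ as in Sect. 2, every run with $\Omega_\infty\ne\emptyset$ converges weakly to a weakly efficient point.

**Theorem 4.1** (Exact Error Tolerance in Vector Optimization)

(i) *If $2\le\dim Y<\infty$, the pair is admissible if and only if* (V) *holds.*

(ii) *Let $Y$ be the space of continuous functions on an infinite compact Hausdorff space $Z$, ordered pointwise, and let $\inf_nc_n>0$. Then the pair is admissible if and only if* (H) *holds.*

(iii) *For any $Y$ of dimension at least two,* (H) *is sufficient and* (V) *is necessary.*

*In each necessity statement, the counterexample is a continuous quadratic map with $F(0)\preceq F(x)$ for all $x$. Its run is bounded, contains no weakly efficient point, and does not converge weakly.*

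Assertion (ii) covers $\mathcal C[0,1]$, $\ell^\infty$ and $L^\infty[0,1]$. The sufficiency of (H) goes back to [7]. For other infinite-dimensional cones we obtain only the two bounds in (iii).

*Proof* We proceed in five steps.

**Step 1:** *Sufficiency of* (H). This follows from Proposition 2.2, since $\rho_n\le1$.

**Step 2:** *Reduction to $m$ scalar stepsize sequences.* Let $\dim Y=m<\infty$. Identify $Y$ and $Y^*$ with $\mathcal R^m$ through dual bases, scaled so that the Euclidean norm satisfies $|\hbar|\le1$ on $\Lambda$. The weights of any run then satisfy $0<|w_n|\le c_n$.

Let $M_{-1}$ be the identity matrix. Given $M_{n-1}$, put $\omega_n:=w_n^\top M_{n-1}^{-1}w_n>0$. Let $\ell_n\in(0,1)$ be the root of $\ell_n^2=\omega_n(1-\ell_n)$, and define
$$M_n:=M_{n-1}+\ell_n^{-1}w_nw_n^\top,\qquad\|y\|_n:=(y^\top M_ny)^{1/2}.$$
The rank-one update formulas give
$$w_n^\top M_n^{-1}w_n=\frac{\omega_n}{1+\omega_n/\ell_n}=\ell_n^2,\qquad\frac{\det M_{n-1}}{\det M_n}=1-\ell_n.\tag{14}$$
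The first identity implies
$$|\langle y,w_n\rangle|\le\ell_n\|y\|_n.\tag{15}$$
Hence $\|y\|_n^2-\|y\|_{n-1}^2=\langle y,w_n\rangle^2/\ell_n\le|\langle y,w_n\rangle|\,\|y\|_n$, and so
$$0\le\|y\|_n-\|y\|_{n-1}\le|\langle y,w_n\rangle|\le c_n|y|.\tag{16}$$

Let $\mu_n^1\le\dots\le\mu_n^m$ be the square roots of the eigenvalues of $M_n$. By (16) and the Courant–Fischer theorem, the increments $b_n^i:=\mu_n^i-\mu_{n-1}^i$ lie in $[0,c_n]$. Also $\mu_n^i=1+b_0^i+\dots+b_n^i$. The second identity in (14) gives
$$1-\ell_n=\prod_{i=1}^m\Big(1-\frac{b_n^i}{\mu_n^i}\Big)^2\ge1-2\sum_{i=1}^m\frac{b_n^i}{\mu_n^i}.$$
Therefore
$$\ell_n\le2\sum_{i=1}^m\frac{b_n^i}{1+b_0^i+\dots+b_n^i}.\tag{17}$$

**Step 3:** *Sufficiency of* (V) *in finite dimensions.* Let $U$ be the span of all the $w_n$. It is spanned by $w_0,\dots,w_{n_0}$ for some $n_0$. Thus there is a constant $K$ with
$$|y'|\le K\sum_{k\le n_0}|\langle y',w_k\rangle|\quad\text{for all }y'\in U.$$
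Given $y\in C$, let $y'$ be its orthogonal projection onto $U$. Then $\langle y',w_k\rangle=\langle y,w_k\rangle\ge0$ for all $k$. For $n\ge n_0$, relations (15) and (16) yield
$$\langle y,w_n\rangle\le\ell_n\|y'\|_n\le\ell_n\big(|y'|+\langle y,W_n\rangle\big)\le(K+1)\ell_n\langle y,W_n\rangle.$$
So $\rho_n\le(K+1)\ell_n$ for $n\ge n_0$. By (17) and (V), we get $\sum_n\sigma_n^2\rho_n<\infty$, and Proposition 2.2 applies.

**Step 4:** *Necessity of* (V) *when $\dim Y\ge2$.* Suppose that the series in (V) diverges for a sequence $b$. Put $b_n':=\sigma_nb_n\in[0,c_n]$, and denote its partial sums by $B_n'$. The Cauchy–Schwarz inequality gives $(B_n')^2\le B_n\sum_{k\le n}\sigma_k^2b_k$. Hence
$$S(b')=\sum_{n:\,b_n'>0}\frac{\sigma_n^2b_n}{(B_n')^2}\sum_{k\le n}\sigma_k^2b_k\ge\sum_{n:\,b_n'>0}\frac{\sigma_n^2b_n}{B_n}=\infty.$$

We now realize $b'$ as the stepsize sequence acting on one component of the objective. The set $Y\setminus\{0\}$ is connected and contains both $e$ and $-e$, so $C$ has a nonzero boundary point $y$. A supporting functional at $y$ gives $\hbar^0\in\Lambda$ with $\langle y,\hbar^0\rangle=0$. Since $-y\notin C$, there is also $\hbar^1\in\Lambda$ with $\langle y,\hbar^1\rangle>0$. Rescale $y$ so that this value equals $1$. Define $F$ on $\ell^2\times\mathcal R$ and the weights by
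$$F(\xi,\zeta):=q(\xi)\,y+\tfrac12\zeta^2e,\qquad w_n:=(c_n-b_n')\hbar^0+b_n'\hbar^1\in c_n\Lambda.$$
Then $\langle F(\xi,\zeta),w_n\rangle=b_n'q(\xi)+c_n\zeta^2/2$.

The exact unconstrained proximal step for this function multiplies each coordinate by a number in $(0,1]$. Its result therefore lies in $\Omega_n$ and solves (3). Start at $(a,1)$, where $a$ is given by Proposition 2.5 for $b'$. We obtain a bounded exact run with $\sum_n\sigma_ns_n=\infty$. Its $\zeta$-coordinate stays positive, so $F(0)\prec F(x_n)$ for all $n$. Proposition 2.4 now gives the counterexample.

**Step 5:** *Necessity of* (H) *in* (ii). The infinite Hausdorff space $Z$ contains pairwise disjoint nonempty open sets $U_0,U_1,\dots$. Choose $z_j\in U_j$. By Urysohn's lemma there are continuous functions $0\le y_j\le e$ that vanish outside $U_j$ and satisfy $y_j(z_j)=e(z_j)$. Define
$$F(\xi,\zeta):=\frac12\sum_{j\ge0}\frac{\xi(j)^2}{c_j}\,y_j+\frac12\zeta^2e,\qquad\langle y,w_n\rangle:=c_n\frac{y(z_n)}{e(z_n)}.$$
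The map $F$ is continuous on $\ell^2\times\mathcal R$ because $\inf_jc_j>0$, and
$$\langle F(\xi,\zeta),w_n\rangle=\tfrac12\xi(n)^2+\tfrac12c_n\zeta^2.$$
The exact $n$th step halves $\xi(n)$, shrinks $\zeta$, and leaves the other coordinates unchanged. As in Step 4, it solves (3).

If (H) fails, choose a positive $a\in\ell^2$ with $\sum_n\sigma_na_n=\infty$ and start at $(a,1)$. Then $s_n\ge a_n/2$ and $F(0)\prec F(x_n)$ for all $n$. Proposition 2.4 completes the proof. □

For regular parameters, (S) and (V) coincide.

**Corollary 4.2** (Nonincreasing Tolerances) *Condition* (V) *always implies* (S). *If $0<\inf_nc_n\le\sup_nc_n<\infty$ and $\{\sigma_n\}$ is nonincreasing, both are equivalent to*
$$\sum_{n=0}^\infty\frac{\sigma_n^2}{n+1}<\infty.\tag{18}$$

*Proof* For $b=c$, the Cauchy–Schwarz inequality gives $\beta_j^2\le4\sum_{n\in D_j}\sigma_n^2c_n/T_n$. So (V) implies (S) by (9).

Under the additional assumptions, $\bar\sigma_n\ge\sigma_n$, and hence (S) implies (18). Finally, if $0\le b_k\le c_k$, then
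$$\sum_{k\le n}\frac{b_k}{1+B_k}\le\log(1+T_n)\le K\sum_{k\le n}\frac1{k+1}$$
for some constant $K$. Summation by parts against the nonincreasing sequence $\sigma_k^2$ shows that (18) implies (V). □

**Remark 4.3** (Cones with Empty Interior) The extension to such cones is proposed in [8], and our sufficient condition carries over. Let $F$ be convex and lower semicontinuous under every nonzero scalarization in $C^+$. Prescribe weights $w_n\in C^+$ that do not vanish identically on $C$, and define the iterates by (3) with the same error bound.

If $\Omega_\infty\ne\emptyset$ and $\sum_n\sigma_n^2\rho_n<\infty$, the proofs of Propositions 2.1 and 2.2 still give weak convergence to some $\bar x\in\Omega_\infty$. Suppose also that $\sum_n\langle y,w_n\rangle=\infty$ for all $y\in C\setminus\{0\}$. Then $\bar x$ is Pareto efficient, since a point $u$ with $F(\bar x)-F(u)\in C\setminus\{0\}$ would contradict (7).

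## 5 Gradient and Hybrid Algorithms

We first show that the scalar criterion also governs explicit steps. Fix $L>0$ and $c\in(0,1/L]$, and consider
$$x_{n+1}=x_n-c\nabla f(x_n)+\theta_n,\qquad\|\theta_n\|\le\sigma_nc\|\nabla f(x_n)\|.\tag{19}$$
Sharp one-step bounds for this scheme are studied in [18].

**Theorem 5.1** (Exact Error Tolerance of the Gradient Method) *The following are equivalent.*

(a) *Condition* (S) *holds for constant stepsizes, that is,*
$$\sum_{n=0}^\infty\frac{\sigma_n(\sigma_0+\dots+\sigma_n)}{(n+1)^2}<\infty.$$

(b) *For every Hilbert space and every convex $f$ that has an $L$-Lipschitz gradient and a minimizer, every sequence satisfying* (19) *converges weakly to a minimizer.*

*Under these conditions, $\sum_n\|\theta_n\|<\infty$ and $f(x_n)-\min f=O(1/n)$.*

*Proof* Replacing $f$ by $cf$, we may assume that the stepsize is $1$ and the Lipschitz constant is $L':=cL\le1$. In this proof $g_n:=\|\nabla f(x_n)\|$, while $s_n$, $\delta_n$ and $\Theta_N$ keep their meaning. We use the standard inequality [17, Chap. 18]
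$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.\tag{20}$$

**Step 1:** *Energy estimate.* Taking $(x,y)=(x_n,x_{n+1})$ in (20) gives
$$\delta_n\ge\tfrac12(g_n^2+g_{n+1}^2)-\sigma_ng_ng_{n+1}\ge\tfrac12(1-\sigma_n)(g_n^2+g_{n+1}^2).\tag{21}$$
Let $u$ be a minimizer and $r_n:=\|x_n-u\|$. Taking $(x,y)=(u,x_n)$ in (20) gives
$$\|x_{n+1}-\theta_n-u\|^2\le r_n^2-2\big(f(x_n)-f(u)\big).$$
This implies (6), and also $f(x_n)-f(u)\le\frac12(r_n^2-r_{n+1}^2)+\|\theta_n\|r_{n+1}$. Summing over $n\le N$ and using (21), we obtain
$$\frac\epsilon2\sum_{k\le N}(k+1)g_k^2+(N+1)\big(f(x_{N+1})-f(u)\big)\le(r_0+\Theta_N)^2.\tag{22}$$

**Step 2:** *Counterpart of* (12). Fix $n\le N$ and $\lambda>g_n$, and put
$$I:=\{k\in[n,N]\mid g_{k+1}>\lambda\},\qquad J:=\{k\in[n,N]\mid g_{k+1}>10\lambda/\epsilon\}.$$
Every maximal interval $[i,l]$ of $I$ has $g_i\le\lambda$, so convexity gives $f(x_i)-f(x_{l+1})\le\lambda\sum_{k=i}^ls_k$. Hence $\sum_{k\in I}(\delta_k-\lambda s_k)\le0$.

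We have $s_k\le(1+\sigma_k)g_k$. For $k\in I$, relation (21) therefore gives
$$\delta_k-\lambda s_k\ge(1-\sigma_k)g_kg_{k+1}-\lambda(1+\sigma_k)g_k\ge-2\lambda\sigma_kg_k.$$
For $k\in J$ it gives
$$\delta_k-\lambda s_k\ge\frac\epsilon2g_{k+1}^2+\frac\epsilon2g_k^2-2\lambda g_k\ge\frac\epsilon2g_{k+1}^2-\frac{2\lambda^2}\epsilon\ge4\lambda g_{k+1}.$$
It follows that $\sum_{k\in J}g_{k+1}\le\frac12\sum_{k=n}^N\sigma_kg_k$. If $k\in[n,N]$ and $g_k>10\lambda/\epsilon$, then $k-1\in J$. Thus
$$\sum_{k=n}^N\sigma_kg_k\le\frac{10\lambda}\epsilon\sum_{k=n}^N\sigma_k+\frac12\sum_{k=n}^N\sigma_kg_k.$$
Letting $\lambda\downarrow g_n$, we obtain
$$\sum_{k=n}^N\sigma_kg_k\le\frac{20}{\epsilon}\,g_n\sum_{k=n}^N\sigma_k.$$

**Step 3:** *Sufficiency.* Let $h_k:=\min_{i\le k}g_i$. Splitting $[0,N]$ as in the proof of Theorem 3.1 gives $\Theta_N\le20\epsilon^{-1}\sum_{k\le N}\sigma_kh_k$. Apply (10) with $b_k=1$ and a sufficiently small $\eta$, and then (22). The result is $\Theta_N\le K+\frac12(r_0+\Theta_N)$, so $\Theta_N$ is bounded.

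Now (22) gives the stated rate, and hence all weak cluster points are minimizers. Relation (6) and Opial's lemma give weak convergence.

**Step 4:** *Necessity.* If (a) fails, take $D_j$ and $\beta_j$ for $b_n=1$. Restrict $q$ to the coordinates $j$ with $2^{-j}\le\min\{L',1/2\}$. By (9), there is a positive $a\in\ell^2$ on these coordinates with $\sum_ja_j\beta_j=\infty$. The exact gradient iterates $\xi_n$ starting at $a$ are bounded and satisfy
$$\|\nabla q(\xi_n)\|\ge2^{-j}(1-2^{-j})^na_j\ge2^{-j}a_j/16\quad\text{for }n\in D_j.$$
So $\sum_n\sigma_n\|\nabla q(\xi_n)\|=\infty$. As in Proposition 2.4, the permitted errors can move an additional flat coordinate between $0$ and $1$ infinitely often. □

We finally return to the hybrid method. Take Algorithm 3 of [8] with a scalar objective, $\Omega=X$, exact subgradients, unit proximal stepsizes, and constant parameters $\lambda,\gamma\in(0,1)$. For a monotone, $1$-Lipschitz operator $A$, it reads
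$$\begin{aligned}
&y_n=x_n-\lambda Ax_n,\qquad z_n=\gamma x_n+(1-\gamma)(x_n-\lambda Ay_n),\\
&x_{n+1}=\operatorname{argmin}\big\{f(x)+\tfrac12\|x-z_n-\theta_n\|^2\mid f(x)\le f(x_n)\big\},
\end{aligned}\tag{23}$$
where $\|\theta_n\|\le\sigma_n\|x_{n+1}-z_n\|$. The convergence theorem [8, Theorem 5.1] assumes (H). Without the auxiliary operator, the much weaker condition (S) suffices. With it, that improvement is lost.

**Theorem 5.2** (Optimality of Square Summability for the Hybrid Method) *Let $\{\sigma_n\}$ be nonincreasing with $\sum_n\sigma_n^2=\infty$. Then there are a separable Hilbert space, an orthogonal projection $A$, and a continuous convex quadratic $f$ minimized at $0$, for which* (23) *has a bounded sequence of iterates that does not converge weakly. No iterate minimizes $f$.*

*Proof* For an orthogonal projection $A$ we have $z_n=(\mathrm{Id}-\kappa A)x_n$, where $\kappa:=(1-\gamma)\lambda(1-\lambda)\in(0,1)$. If $Q$ is another orthogonal projection and
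$$f(x):=\frac{\kappa}{2(1-\kappa)}\|Qx\|^2,$$
then $\operatorname{prox}_f=\mathrm{Id}-\kappa Q$.

**Step 1:** *A planar block.* Let $A$ project $\mathcal R^2$ onto the line spanned by $(\sin\phi,\cos\phi)$. Put $R:=\operatorname{diag}(1,-1)$, $Q:=RAR$ and $G:=R(\mathrm{Id}-\kappa A)$. The exact unconstrained iteration is then $x_{n+1}=G^2x_n$.

The characteristic polynomial of $G$ is $r^2-\kappa\cos(2\phi)\,r-(1-\kappa)$. Its positive root moves continuously from $1$ to $\sqrt{1-\kappa}$ as $\phi$ goes from $0$ to $\pi/4$. For each $j$ with $2^{-j}<\kappa$, choose $\phi$ so that this root $r$ satisfies $r^2=1-2^{-j}$.

Start at a corresponding eigenvector of norm $a_j>0$. Then $x_n=r^{2n}x_0$ and $\|z_n\|=a_jr^{2n+1}$. Since $x_{n+1}=z_n-\kappa Qz_n$,
$$\|x_{n+1}-z_n\|^2=\frac\kappa{2-\kappa}\big(\|z_n\|^2-\|x_{n+1}\|^2\big)\ge\frac\kappa{32}\,2^{-j}a_j^2\quad\text{for }n<2^j.\tag{24}$$
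In particular, $Qx_1=(1-\kappa)Qz_0\ne0$. So $f(x_n)$ is positive and strictly decreasing.

**Step 2:** *Summing the blocks.* Cauchy's condensation test gives $\sum_j2^j\sigma_{2^j}^2=\infty$. Choose a positive $a\in\ell^2$ with $\sum_ja_j2^{j/2}\sigma_{2^j}=\infty$, and form the orthogonal sum of the blocks. The exact iterates are bounded. Their values are positive and decreasing, so they satisfy (23).

Summing (24) over the ranges $2^{j-1}\le n<2^j$, after taking square roots and multiplying by $\sigma_n$, gives
$$\sum_n\sigma_n\|x_{n+1}-z_n\|=\infty.$$
Add one coordinate on which $A$ and $Q$ vanish. As in Proposition 2.4, the permitted errors move this coordinate between $0$ and $1$ infinitely often. □
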